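# Minimax Estimation for Agnostic Logistic Regression in Proportional and Higher Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study logistic regression with $n$ samples and $d$ features, where the features have an unknown, well-conditioned sub-Gaussian law and the labels follow no model. The goal is to estimate a coefficient of the best linear predictor, or the risk of that predictor. Using a stochastic recursion whose output tracks its noiseless counterpart, we design the Extrapolated Complex Gradient Descent (ECGD) algorithm, and we prove a matching lower bound. For every $d\ge n/\log n$, the minimax error is $\exp(-\Theta(\sqrt{\log n/\log(1+d/n)}))$, up to constant prefactors. In particular, consistent estimation is possible if and only if $d\le n^{1+o(1)}$, and a fixed accuracy $\epsilon$ requires $d^{1-\Theta(1/\log^2(1/\epsilon))}$ samples.

## 1 Introduction

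Logistic regression is routinely applied to data that do not follow a logistic model. Its target is then the minimizer $\theta^*$ of the population risk. Often only one number is of interest. An analyst may want the weight of one feature, and a practitioner deciding whether to collect more data may want the best achievable risk. Learning all of $\theta^*$ takes order $d$ samples, but one number might be cheaper.

Kong and Valiant [2] showed that it is cheaper for the squared loss, where the optimal risk can be estimated from $o(d)$ samples. Their extension to classification assumes Gaussian features and labels drawn from the logistic model. They left other losses and more general distributions open. Work on estimating coefficients without such assumptions stops at $d=o(n)$, as Table 1 shows. This leads to the question: *without a model for the features or the labels, how accurately can a logistic coefficient, or the optimal logistic risk, be estimated when $d$ is comparable to or larger than $n$?*

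This article answers the question up to constant factors in the exponent. Define

$$\Lambda\triangleq\sqrt{\frac{\log n}{\log(1+d/n)}}.$$

For all $d\ge n/\log n$, ECGD has error at most $Ce^{-c\Lambda}$ (Theorem 1), and no estimator has error below $ce^{-C\Lambda}$ (Theorem 2). The algorithm makes $\mathcal O(\log n)$ passes over the data and assumes no sparsity.

### 1.1 Challenges and Key Insights

The starting point is an observation of Mondal and Aggarwal [1] in constrained reinforcement learning. Their inner loop is a linear recursion driven by fresh samples, so its mean obeys the noiseless recursion. Logarithmically many steps therefore remove its bias, even though the iterate stays noisy. This suffices for any quantity that is linear in the iterate.

Logistic gradient descent is nonlinear, which creates two obstacles. Firstly, noise of constant norm now causes constant bias. We combine two independent gradient estimates with complex coefficients, so that the second-order effect of the noise on a holomorphic function has mean zero. The output then tracks the noiseless recursion to polynomial accuracy (Lemmas 4 and 5).

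Secondly, our stochastic recursion is stable only when it is damped by a small factor $\zeta$, while the target corresponds to $\zeta=1$. We must therefore extrapolate in $\zeta$. We smooth the loss by an amount proportional to $1-\zeta$, and prove that the noiseless output is then bounded on a parabolic region whose width does not shrink with the target accuracy (Lemma 3). Consequently, $\mathcal O(\log^2(1/\epsilon))$ interpolation nodes give accuracy $\epsilon$.

### 1.2 Related Works

| Method | Loss | Dimension | Error |
|---|---|---|---|
| Maximum likelihood [3] | Logistic | $d\lesssim n$ | $\mathcal O(\sqrt{d/n})$ |
| Jackknife [4] | Smooth, including logistic | $d\ll n^{2/3}$ | $\mathcal O(n^{-1/2})$ |
| Higher-order debiasing [6] | Squared | $d\ll n/\log^2n$ | $\mathcal O(n^{-1/2})$ |
| **ECGD (Theorem 1)** | Logistic | $d\ge n/\log n$ | $Ce^{-c\Lambda}$ |
| **Lower bound (Theorem 2)** | Logistic | $d\ge n/\log n$ | $ce^{-C\Lambda}$ |

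*Table 1: Error in one coefficient when the model may be misspecified. The regularity conditions differ between rows.*

**Estimation within a model:** For a linear model with unknown, well-conditioned covariance, [2] estimates the noise variance from $d^{1-\Theta(1/\log(1/\epsilon))}$ samples. It combines unbiased moment estimates with polynomial approximation, and ECGD can be viewed as a nonlinear analogue. Results for generalized linear models with $d\asymp n$ [7, 8] rely on Gaussian features or on features built from independent coordinates.

**Estimation without a model:** Bias correction gives root-$n$ inference for $d\ll n^{2/3}$ [4, 5]. Chang and Kuchibhotla [6] reach $d=o(n/\log^2n)$ for least squares. They also treat infinitely smooth functionals of a mean in effective dimension $n/\mathrm{polylog}(n)$. None of these guarantees covers $d\asymp n$.

**Borrowed techniques:** Cancelling noise by complex combinations of replicates is an existing device [9], as is extrapolation to remove bias [10]. Our gradient-difference update follows SARAH [11]. Continuation along a thin region through a map from the disc follows Barvinok [12]. The lower bound adapts the hidden-direction construction of [13]. Rates such as $e^{-c\sqrt{\log n}}$ are familiar from deconvolution [14].

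## 2 Formulation

The learner observes $n\ge3$ independent copies of $(x,y)\in\mathbb R^d\times\{\pm1\}$. Write

$$z\triangleq yx,\qquad \ell(t)\triangleq\log(1+e^{-t}),\qquad R(\theta)\triangleq\mathbf E\,\ell(z^{\mathrm T}\theta).$$

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. Transposition never includes complex conjugation.

**Assumption 1.** $\|u^{\mathrm T}x\|_p\le G\sqrt p\,\|u\|$ for all $u\in\mathbb R^d$ and $p\ge1$.

**Assumption 2.** $\mathbf E[xx^{\mathrm T}]\succeq\mu I$.

**Assumption 3.** $R$ has a minimizer $\theta^*$ with $\|\theta^*\|\le B$.

The positive numbers $G,\mu,B$ are known. Constants $c,C>0$ depend only on them and may change between occurrences.

The target $J$ is either $v^{\mathrm T}\theta^*$, for a given unit vector $v$, or $R(\theta^*)$. The minimax error $\epsilon^*(n,d)$ is the infimum of all $\epsilon$ for which some estimator satisfies $\Pr(|\hat J-J|\le\epsilon)\ge3/4$ under every law obeying Assumptions 1–3.

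Throughout, $d\ge n/\log n$, which implies $\Lambda\le\sqrt2\log n$. We set

$$s\triangleq d/n,\qquad r\triangleq\sqrt{s/(1+s)}.$$

## 3 Algorithm

The analysis fixes constants $\mu_0,\kappa,c_1,c_2\,$, in that order. The parameters are

$$\eta=G^{-2},\quad a=\eta\mu_0,\quad\Omega=c_2\Lambda,\quad H=\lceil\Omega/a\rceil,\quad\rho=\lceil r^2\Omega\rceil,\quad\tau=\kappa/\rho.$$

For complex $V$ and $t$, define the smoothed loss

$$\ell_V(t)\triangleq\log2-\frac t2+\int_0^\Omega e^{-V\omega^2/2}\,\frac{1-\cos\omega t}{\omega\sinh\pi\omega}\,d\omega. \tag{1}$$

Taking $V=0$ and $\Omega=\infty$ recovers $\ell$ on the real line, by the classical identity $\int_0^\infty\frac{\sin\omega t}{\sinh\pi\omega}d\omega=\frac12\tanh\frac t2$. Let $R_V(\theta)\triangleq\mathbf E\,\ell_V(z^{\mathrm T}\theta)$. This function is entire in $(V,\theta)$, because $\ell_V$ has exponential type and $z$ is sub-Gaussian.

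Fix a real starting point $\theta_0$ and $\zeta\in\mathbb C$. Put $V=\kappa r^2(1-\zeta)$ and $k_h=\min\{h,\rho\}$. The *noiseless recursion* is

$$\begin{aligned}\delta_1&=-\zeta\eta\nabla R(\theta_0),\qquad\theta_h=\theta_{h-1}+\delta_h,\\ \delta_{h+1}&=\zeta^{k_h}\big[\delta_h-\eta\big(\nabla R_V(\theta_h)-\nabla R_V(\theta_{h-1})\big)\big].\end{aligned} \tag{2}$$

Its output $\Psi(\zeta)$ is $v^{\mathrm T}\theta_H$ or $R_V(\theta_H)$, according to the target. The function $\Psi$ is entire.

The data are split as follows. The first $\lfloor n/2\rfloor$ samples produce $\theta_0$. For $0\le h<H$, batch $h$ consists of $b_h=\lfloor\frac n{32}(2^{-h}+H^{-1})\rfloor$ fresh pairs $(z_j,z_j')$. At least $n/4$ samples remain for evaluation. For a vector-valued function $g$, define

$$\hat{\mathbf E}_h[g]\triangleq\frac1{b_h}\sum_{j=1}^{b_h}\left[\frac{1+\mathrm i}2\,g(z_j)+\frac{1-\mathrm i}2\,g(z_j')\right]. \tag{3}$$

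The two coefficients sum to one and their squares sum to zero. Hence (3) is unbiased, and each centered summand $Y$ satisfies $\mathbf E[YY^{\mathrm T}]=0$.

**Algorithm 1: Paired-Sample Inner Loop**

1. **Input:** $\theta_0$ and $\zeta$. Set $V=\kappa r^2(1-\zeta)$ and $\hat\theta_0=\theta_0$.
2. Set $\hat\delta_1=-\zeta\eta\,\hat{\mathbf E}_0[z\,\ell'(z^{\mathrm T}\theta_0)]$ and $\hat\theta_1=\theta_0+\hat\delta_1$.
3. For $h=1,\dots,H-1$, set
$$\hat\delta_{h+1}=\zeta^{k_h}\Big(\hat\delta_h-\eta\,\hat{\mathbf E}_h\big[z\big(\ell_V'(z^{\mathrm T}\hat\theta_h)-\ell_V'(z^{\mathrm T}\hat\theta_{h-1})\big)\big]\Big),\qquad\hat\theta_{h+1}=\hat\theta_h+\hat\delta_{h+1}.$$
4. **Output:** $\hat\Psi(\zeta)$, which is $v^{\mathrm T}\hat\theta_H$ or the average of $\ell_V(z^{\mathrm T}\hat\theta_H)$ over the evaluation samples.

For the extrapolation, let $L=6/\kappa^2$ and

$$\varphi(w)\triangleq-\frac{1+\tau}L\log\big(1-(1-e^{-L})w\big),\qquad|w|\le1.$$

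Let $w_*\in(0,1)$ solve $\varphi(w_*)=1$. Set $N=\lceil2e^L\Omega/\tau\rceil$ and $w_l=c_1(1+s)^{-1/2}e^{2\pi\mathrm il/N}$.

**Algorithm 2: Extrapolated Complex Gradient Descent (ECGD)**

1. Run SGD on $R$ from the origin, using the first $\lfloor n/2\rfloor$ samples. Use step size $1/(\mu_0(j+1))$ at step $j\ge1$, and project onto $\{\|\theta\|\le B\}$. Call the last iterate $\theta_0$.
2. For $l=0,\dots,N-1$, compute $\hat\Psi(\varphi(w_l))$ by Algorithm 1. All runs share the same batches.
3. **Output:**
$$\hat J=\mathrm{Re}\sum_{j=0}^{N-1}w_*^j\cdot\frac1N\sum_{l=0}^{N-1}w_l^{-j}\,\hat\Psi(\varphi(w_l)). \tag{4}$$

Each run takes $\mathcal O(nd)$ arithmetic operations and $\mathcal O(n)$ evaluations of the one-dimensional integral (1) or its derivative.

## 4 Analysis

Assumptions 1–3 are in force in all the lemmas. Proofs are in the appendix. We begin with standard facts about the real problem. Let $\mathcal K\triangleq\{\theta\in\mathbb R^d:\|\theta-\theta^*\|\le2B\}$.

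**Lemma 1.** *There are constants $\mu_0,C_0>0$ such that $a\le1/2$ and the following hold.*

*(a) $\|I-\eta\nabla^2R(\theta)\|$ is at most $1$ on $\mathbb R^d$ and at most $1-a$ on $\mathcal K$.*

*(b) $\theta_0\in\mathcal K$, and $\eta\|\nabla R(\theta_0)\|\le C_0r$ with probability at least $7/8$.*

Lemmas 3 and 5 are conditional on a $\theta_0$ satisfying (b).

### 4.1 Stability of the Noiseless Recursion

Write $\nu\triangleq\mathrm{Re}V+2/\Omega$ and $c_0\triangleq1/(88G^2)$. Call $(V,\theta)$ *admissible* if

$$\mathrm{Re}V\ge-1/\Omega\qquad\text{and}\qquad\|\mathrm{Im}\,\theta\|^2\le c_0\nu.$$

**Lemma 2.** *Every admissible pair satisfies:*

*(a) $\|\ell_V''(z^{\mathrm T}\theta)\|_{16}\le C$, $\ \|\nabla^2R_V(\theta)\|\le C$, and $\|\ell_V(z^{\mathrm T}\theta)\|_2\le C(1+\|\theta\|^2)$;*

*(b) $\|\nabla^2R_V(\theta)-\nabla^2R(\mathrm{Re}\,\theta)\|\le C(|V|+\|\mathrm{Im}\,\theta\|+e^{-\Omega})$;*

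*(c) $\|\mathrm{Im}\,\nabla^2R_V(\theta)\|\le C(|\mathrm{Im}V|+\|\mathrm{Im}\,\theta\|)$.*

The iterates will have imaginary parts of order $r|\mathrm{Im}\,\zeta|$. Admissibility therefore leads to the parabolic region

$$\mathcal D\triangleq\{\zeta:\ \mathrm{Re}\,\zeta\ge-\kappa,\ \ (\mathrm{Im}\,\zeta)^2\le\kappa^2(1+\tau-\mathrm{Re}\,\zeta)\}.$$

**Lemma 3.** *There are constants $\kappa\in(0,1/8]$ and $\Omega_0\ge1$ such that, whenever $\Omega\ge\Omega_0$,*

$$\sup_{\zeta\in\mathcal D}|\Psi(\zeta)|\le C\qquad\text{and}\qquad|\Psi(1)-J|\le Ce^{-\Omega}.$$

### 4.2 Tracking the Noiseless Recursion

The next lemma plays the role that linearity plays in [1]. The noise $S$ may have constant norm, yet it barely moves a holomorphic function.

**Lemma 4.** *Let $X_1,\dots,X_b\in\mathbb C^d$ be i.i.d. with $\mathbf EX_1=0$, $\mathbf E[X_1X_1^{\mathrm T}]=0$,*

$$\mathbf E\|X_1\|^4\le(16b)^{-2},\qquad\text{and}\qquad\mathbf E|u^{\mathrm T}X_1|^2\le\frac{\|u\|^2}{bd}\quad\forall u\in\mathbb C^d.$$

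*Let $S=\sum_jX_j$, and let $f$ be holomorphic with $|f|\le1$ on the open unit ball. For $\lambda\in(0,1]$, with probability at least $1-C(b^{-1/2}+d^{-1/2})/\lambda$, we have $\|S\|\le1/2$ and $|f(S)-f(0)|\le\lambda$.*

We apply it once per batch, taking $f$ to be the remainder of the noiseless recursion.

**Lemma 5.** *There is a constant $c_1\in(0,1/2]$ with the following property. If $\Omega_0\le\Omega\le\Lambda$, $n$ is sufficiently large, and $|\zeta|\le c_1/\sqrt{1+s}$, then*

$$\Pr\big(|\hat\Psi(\zeta)-\Psi(\zeta)|>n^{-1/4}\big)\le Cn^{-1/4}\log^3n.$$

### 4.3 The Minimax Rate

Extrapolation amplifies the error of Lemma 5 by a factor exponential in $N$. The choice $\Omega=c_2\Lambda$ balances this against the bias in Lemma 3.

**Theorem 1.** *Let Assumptions 1–3 hold and let $d\ge n/\log n$. For either target, $\epsilon^*(n,d)\le Ce^{-c\Lambda}$. Once $\Lambda$ exceeds a constant, ECGD attains this bound with $N=\mathcal O(\log n)$.*

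**Theorem 2.** *Let $G\ge3$, $\mu\le1/9$ and $B\ge8$. There are absolute constants $c,C,n_0$ such that, for either target, $\epsilon^*(n,d)\ge ce^{-C\Lambda}$ whenever $n\ge n_0$ and $d\ge n/\log n$.*

**Corollary 1.** *In the setting of Theorem 2, the following hold for either target.*

*(a) If $d/n$ converges to a limit in $(0,\infty)$, then $\epsilon^*=\exp(-\Theta(\sqrt{\log n}))$.*

*(b) As $n\to\infty$, $\epsilon^*\to0$ if and only if $d\le n^{1+o(1)}$.*

*(c) For fixed, sufficiently small $\epsilon$ and large $d$, the sample complexity is $d^{1-\Theta(1/\log^2(1/\epsilon))}$.*

*Proof.* In (a), $\Lambda\asymp\sqrt{\log n}$. For (b), $\Lambda\to\infty$ exactly when $\log(1+d/n)=o(\log n)$. For (c), if $n=\lceil d^{1-\alpha}\rceil$ then $\Lambda^2\to(1-\alpha)/\alpha$. Apply the two theorems with $\alpha$ a small and a large multiple of $1/\log^2(1/\epsilon)$, respectively. ∎

## 5 Conclusions and Limitations

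We determined how accurately a coefficient and the optimal risk can be estimated in agnostic logistic regression for every $d\ge n/\log n$. Fewer samples than features suffice for any fixed accuracy, but no polynomial rate is possible when $d\asymp n$.

The exponent is determined only up to constant factors, so the results do not address root-$n$ inference. The constants in the upper bound are very poor, and ECGD is not proposed as a practical method. The optimal dependence on $G,\mu,B$ remains open, as do nonsmooth losses such as the hinge and zero-one losses.

## A Helper Lemma

**Lemma 6.** *Assumption 1 implies the following.*

*(a) $\|u^{\mathrm T}z\|_p\le2G\sqrt p\,\|u\|$ for $u\in\mathbb C^d$, and $\big\|\,\|z\|\,\big\|_p\le G\sqrt{pd}$ for $p\ge2$.*

*(b) $\|\mathbf E[\xi zz^{\mathrm T}]\|\le C\|\xi\|_2$ for every complex random variable $\xi$.*

*(c) $\mathbf E\exp\big((u^{\mathrm T}z)^2/(11G^2)\big)\le2$ for real $u$ with $\|u\|\le1$.*

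*Proof.* For (a), split $u$ into its real and imaginary parts, and apply Minkowski's inequality in $L^{p/2}$ to the squared coordinates of $z$. Part (b) follows from (a) and Hölder's inequality. For (c), the exponential series is at most $\sum_{j\ge0}(2j)^j/(11^jj!)\le\sum_{j\ge0}(2e/11)^j\le2$. ∎

## B Proof of Lemma 1

Since $0<\ell''\le1/4$, we have $0\preceq\nabla^2R\preceq(G^2/2)I$. For $\theta\in\mathcal K$ and a unit vector $u$,

$$\mathbf E\big[(u^{\mathrm T}z)^2\mathbf 1\{|z^{\mathrm T}\theta|>M\}\big]\le\frac{\mathbf E[(u^{\mathrm T}z)^2|z^{\mathrm T}\theta|]}M\le\frac{3B(\sqrt3G)^3}M.$$

Choose $M$ so that the right side is $\mu/2$. Then $\nabla^2R\succeq\mu_0I$ on $\mathcal K$, where $\mu_0=\mu\ell''(M)/2$. This proves (a) and $a\le1/2$.

Part (b) is the standard SGD argument [15]. All iterates lie in $\{\|\theta\|\le B\}\subset\mathcal K$. Their mean squared distances $e_j$ from $\theta^*$ obey

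$$e_j\le\frac{j-1}{j+1}e_{j-1}+\frac{2G^2d}{\mu_0^2(j+1)^2}.$$

Multiplying by $j(j+1)$ and summing gives $e_j\le2G^2d/(\mu_0^2(j+1))$. By Markov's inequality, with probability at least $7/8$,

$$\|\theta_0-\theta^*\|^2\le\min\{Cs,4B^2\}\le Cr^2.$$

Finally, $\eta\|\nabla R(\theta_0)\|\le\|\theta_0-\theta^*\|$. ∎

## C Proof of Lemma 2

For $0\le\omega\le\Omega$ and $\mathrm{Re}V\ge-1/\Omega$,

$$|e^{-V\omega^2/2}|\,e^{\omega|\mathrm{Im}\,t|}=e^{\omega^2/\Omega}\,e^{-\nu\omega^2/2+\omega|\mathrm{Im}\,t|}\le e^{\omega}\,W(t),\qquad W(t)\triangleq e^{(\mathrm{Im}\,t)^2/(2\nu)}.$$

The function $\omega^{j-1}e^\omega/\sinh\pi\omega$ is integrable on $(0,\infty)$ for $j\ge2$. Differentiating (1) therefore gives

$$|\ell_V^{(j)}(t)|\le CW(t),\qquad j=2,3,4. \tag{5}$$

Admissibility and Lemma 6(c) yield $\mathbf E\,W(z^{\mathrm T}\theta)^{16}\le2$. Since $\ell_V(0)=\log2$ and $\ell_V'(0)=-1/2$, Taylor's formula gives $|\ell_V(t)|\le C(1+|t|^2)W(t)$. Part (a) now follows from Lemma 6 and Hölder's inequality.

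By (5), replacing $t$ with $\mathrm{Re}\,t$ changes $\ell_V''(t)$ by at most $C|\mathrm{Im}\,t|\,W(t)$. At $t=z^{\mathrm T}\theta$, this has $L^2$ norm at most $C\|\mathrm{Im}\,\theta\|$.

Now let $t$ be real. Since $\partial_V\ell_V''=\ell_V^{(4)}/2$, replacing $V$ with $0$ changes $\ell_V''(t)$ by at most $C|V|$. Replacing $V$ with $\mathrm{Re}V$ changes it by at most $C|\mathrm{Im}V|$ and makes it real. Bounding the integral over $\omega>\Omega$ gives

$$|\ell_0''(t)-\ell''(t)|\le Ce^{-\Omega},\qquad|\ell_0(t)-\ell(t)|\le Ct^2e^{-\Omega}. \tag{6}$$

Parts (b) and (c) follow from these estimates and Lemma 6(b). ∎

## D Proof of Lemma 3

Let $\kappa\le1/8$ and $\zeta\in\mathcal D$. The definition of $\mathcal D$ gives $|\mathrm{Im}\,\zeta|\le2\kappa$ and $|\zeta|\le1+\tau$. Hence $|V|\le2\kappa$, and $|\zeta|^k\le e^\kappa$ for $k\le\rho$. Since $\kappa r^2\tau\le1/\Omega$, we also have

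$$\mathrm{Re}V\ge-1/\Omega,\qquad r^2(\mathrm{Im}\,\zeta)^2\le\kappa(\mathrm{Re}V+\kappa r^2\tau)\le\kappa\nu. \tag{7}$$

We choose constants in the following order: first $\sigma\in(0,a]$, then $\Gamma\ge\max\{1,C_0\}$, and finally $\kappa$ and $\Omega_0$. In Steps 1–3, $C$ depends on none of these four.

Call $\zeta$ *near* if $\mathrm{Re}\,\zeta>1-\sigma$, and *far* otherwise. Put $\gamma=1-a/2$ in the near case and $\gamma=1-\sigma/2$ in the far case. We prove the following by induction on $h$.

- **(i)** $\|\delta_h\|\le2C_0r\gamma^{h-1}$.
- **(ii)** $Y_h\triangleq\sum_{j\le h}\|\mathrm{Im}\,\delta_j\|\le\Gamma r|\mathrm{Im}\,\zeta|$.
- **(iii)** If $\zeta$ is near, then $\mathrm{Re}\,\theta_h\in\mathcal K$.

For $h=1$, (i) and (ii) follow from Lemma 1(b), and (iii) follows from Step 3 with $h=0$. Assume all three hold up to $h$.

**Step 1: Contraction.** For $1\le j\le h$, we have $\delta_{j+1}=M_j\delta_j$, where

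$$M_j=\zeta^{k_j}\Big(I-\eta\int_0^1\nabla^2R_V(\theta_{j-1}+t\delta_j)\,dt\Big).$$

Define also the real matrix

$$\bar M_j=I-\eta\int_0^1\nabla^2R\big(\mathrm{Re}(\theta_{j-1}+t\delta_j)\big)\,dt.$$

Every point of this segment has imaginary part of norm at most $Y_j$. By (ii) and (7), it is admissible if $\kappa\le c_0/\Gamma^2$. Lemma 2(b) then gives

$$\|M_j-\zeta^{k_j}\bar M_j\|\le\beta\triangleq C(\Gamma\kappa+e^{-\Omega}). \tag{8}$$

In the far case, $|\zeta|\le1-\sigma+2\kappa\le1$ for small $\kappa$, and $\|\bar M_j\|\le1$. Thus $\|M_j\|\le1-\sigma+2\kappa+\beta$. In the near case, (iii) gives $\|M_j\|\le e^\kappa(1-a)+\beta$. Both bounds are at most $\gamma$ when $\kappa$ is small and $\Omega_0$ is large. This proves (i) for $h+1$.

**Step 2: Imaginary parts.** For $k\le\rho$, we have $|\mathrm{Im}\,\zeta^k|\le ke^\kappa|\mathrm{Im}\,\zeta|$. Together with Lemma 2(a) and (c), this gives $\|\mathrm{Im}M_j\|\le C(j|\mathrm{Im}\,\zeta|+Y_j)$. Since $\|\mathrm{Re}M_j\|\le\|M_j\|\le\gamma$,

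$$\|\mathrm{Im}\,\delta_{j+1}\|\le\gamma\|\mathrm{Im}\,\delta_j\|+Cr\gamma^{j-1}\big(j|\mathrm{Im}\,\zeta|+Y_j\big).$$

Summing and using $r\le1$, we obtain for every $0\le l\le h$

$$Y_{l+1}\le\frac{Cr|\mathrm{Im}\,\zeta|}{(1-\gamma)^3}+\frac C{1-\gamma}\sum_{j=1}^l\gamma^{j-1}Y_j.$$

Since $1-\gamma\ge\sigma/2$, the discrete Gronwall inequality proves (ii) for $h+1$ with $\Gamma=C\sigma^{-3}e^{C/\sigma^2}$.

**Step 3: Real parts.** Let $\zeta$ be near, so that $|1-\zeta|\le\sigma+3\kappa$. Define $e_j=\mathrm{Re}\,\delta_{j+1}+\eta\nabla R(\mathrm{Re}\,\theta_j)$. Then

$$e_0=(1-\mathrm{Re}\,\zeta)\,\eta\nabla R(\theta_0),\qquad e_j-e_{j-1}=\mathrm{Re}\big[(M_j-\bar M_j)\delta_j\big].$$

By (8), $\|M_j-\bar M_j\|\le\beta+2j|1-\zeta|$. Here $\gamma=1-a/2$ does not depend on $\sigma$, so (i) gives $\|e_h\|\le C(\sigma+\kappa+\beta)$. Choose $\sigma$ so that $C\sigma\le aB$, and later choose $\kappa,\Omega_0$ so that $C(\kappa+\beta)\le aB$. Lemma 1(a) yields

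$$\|\mathrm{Re}\,\theta_{h+1}-\theta^*\|\le(1-a)\|\mathrm{Re}\,\theta_h-\theta^*\|+\|e_h\|\le2B. \tag{9}$$

This completes the induction.

**Step 4: Conclusion.** The pair $(V,\theta_H)$ is admissible and $\|\theta_H\|\le C$. Hence $|\Psi(\zeta)|\le C$ by Lemma 2(a).

At $\zeta=1$, the iterates are real and $V=0$. Thus (8) holds with $Ce^{-\Omega}$ in place of $\beta$, and $\|e_h\|\le Ce^{-\Omega}$. Iterating the first inequality in (9),

$$\|\theta_H-\theta^*\|\le2Be^{-aH}+Ce^{-\Omega}\le Ce^{-\Omega}.$$

This settles the coefficient. For the risk, also use (6) and the fact that $R$ is $G$-Lipschitz. ∎

## E Proof of Lemma 4

Let $S_j$ denote the partial sums. Let $I_j$ indicate that $\|S_0\|,\dots,\|S_{j-1}\|\le1/2$, and define

$$T_j=\sum_{l\le j}2I_l\,\mathrm{Re}\big(\overline{S_{l-1}}^{\mathrm T}X_l\big).$$

This is a martingale with $\mathbf ET_b^2\le1/d$. The sum $\sum_j\|X_j\|^2$ has mean at most $1/16$ and variance at most $1/(256b)$. Let $\mathcal E$ be the event that

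$$\sum_j\|X_j\|^2\le\tfrac18,\qquad\max_jT_j\le\tfrac18,\qquad\max_j\|X_j\|\le\tfrac14.$$

The inequalities of Chebyshev, Kolmogorov and Markov give $\Pr(\mathcal E^c)\le2/b+64/d$. On $\mathcal E$, induction shows that $I_j=1$ and $\|S_j\|^2=\sum_{l\le j}\|X_l\|^2+T_j\le1/4$ for all $j$.

Suppose $\|S_{j-1}\|\le1/2$. By Cauchy's estimate, the degree-$k$ Taylor term of $f(S_{j-1}+X)$ has modulus at most $(2\|X\|)^k$. In particular, $\|\nabla f(S_{j-1})\|\le2$. Define

$$Q_j=I_j\Big[\nabla f(S_{j-1})^{\mathrm T}X_j+\tfrac12X_j^{\mathrm T}\nabla^2f(S_{j-1})X_j\Big],$$

with $Q_j=0$ when $I_j=0$. On $\mathcal E$,

$$|f(S)-f(0)|\le\Big|\sum_jQ_j\Big|+16\sum_j\|X_j\|^3.$$

Because $\mathbf EX_j=0$ and $\mathbf E[X_jX_j^{\mathrm T}]=0$, the $Q_j$ are martingale differences. Moreover, $\mathbf E|Q_j|^2\le C(1/(bd)+1/b^2)$ and $\mathbf E\|X_j\|^3\le b^{-3/2}$. The right side thus has expectation at most $C(b^{-1/2}+d^{-1/2})$. Markov's inequality finishes the proof. ∎

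## F Proof of Lemma 5

Since $|\zeta|\le1/2$, we have $\mathrm{Re}V\ge\kappa r^2/2$. Hence $(V,\theta)$ is admissible whenever $\|\theta-\theta_0\|\le r_1\triangleq r\sqrt{c_0\kappa/2}$.

**Step 1: Good states.** The state at time $h\ge1$ is the pair $(\theta_{h-1},\delta_h)$. Call a pair $(\theta,\delta)$ *$h$-good* if

$$\|\theta-\theta_0\|\le(1-2^{1-h})r_1,\qquad\|\delta\|\le2^{-h}r_1.$$

For such a pair, the segment from $\theta$ to $\theta+\delta$ is admissible. Lemma 2(a) and Hölder's inequality give

$$\big\|\ell_V'(z^{\mathrm T}(\theta+\delta))-\ell_V'(z^{\mathrm T}\theta)\big\|_8\le C2^{-h}r_1. \tag{10}$$

The next noiseless increment has norm at most $C|\zeta|2^{-h}r_1$, which is at most $2^{-h-2}r_1$ for small $c_1$. The same bound holds for $h=0$, since $\|\delta_1\|\le c_1C_0r$. So the next noiseless state is $(h+1)$-good, and it remains so if its increment is perturbed by at most $2^{-h-2}r_1$.

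Let $F_h(\theta,\delta)$ be the output of (2) when continued from $(\theta,\delta)$ at time $h$. It is entire. By the preceding paragraph and Lemma 2(a), it is bounded by a constant $C_1\ge1$ on $h$-good pairs.

**Step 2: One batch.** Fix $0\le h<H$ and condition on the earlier batches. If $h\ge1$, suppose that the current state is $h$-good. Write

$$\hat\delta_{h+1}=\bar\delta_{h+1}+2^{-h-2}r_1S,$$

where $\bar\delta_{h+1}$ is the noiseless update of the current state. Then $S=\sum_{j\le b_h}X_j$ with i.i.d. terms. By (3), $\mathbf EX_j=0$ and $\mathbf E[X_jX_j^{\mathrm T}]=0$. By (10), Lemma 6(a) and $|\ell'|\le1$,

$$\big\|\,\|X_j\|\,\big\|_4\le\frac{CA_h\sqrt d}{b_h},\qquad\|u^{\mathrm T}X_j\|_2\le\frac{CA_h\|u\|}{b_h},$$

where $A_0=|\zeta|/r$ and $A_h=|\zeta|^{k_h}$ for $h\ge1$. The moment conditions of Lemma 4 thus hold once $A_h\sqrt{d/b_h}$ is below a small constant. We now verify this.

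Since $H\le C\log n$, for large $n$ we have $d/b_h\le64s\min\{2^h,H\}$. For $h=0$, this gives $A_0\sqrt{d/b_0}\le8c_1$. For $h\ge1$, note that

$$sH\le C(1+s)r^2\Omega\le C(1+s)2^\rho.$$

Hence $d/b_h\le C(1+s)2^{k_h}$, and

$$A_h\sqrt{d/b_h}\le C\sqrt{1+s}\,(\sqrt2|\zeta|)^{k_h}\le Cc_1.$$

A small $c_1$ therefore suffices. Apply Lemma 4 with

$$f(S)=C_1^{-1}F_{h+1}\big(\hat\theta_h,\ \bar\delta_{h+1}+2^{-h-2}r_1S\big),\qquad\lambda=\frac{n^{-1/4}}{2C_1H}.$$

Here $C_1f(0)$ equals $F_h(\hat\theta_{h-1},\hat\delta_h)$ for $h\ge1$, and equals $\Psi(\zeta)$ for $h=0$. Both $b_h$ and $d$ are at least $cn/\log n$. So, except with probability $CHn^{-1/4}\sqrt{\log n}$, the new state is good and

$$|F_{h+1}(\hat\theta_h,\hat\delta_{h+1})-C_1f(0)|\le n^{-1/4}/(2H).$$

**Step 3: Summation.** A union bound over $h$ and telescoping give $|F_H(\hat\theta_{H-1},\hat\delta_H)-\Psi(\zeta)|\le n^{-1/4}/2$, except with probability $Cn^{-1/4}\log^3n$. For the coefficient, $F_H(\hat\theta_{H-1},\hat\delta_H)=\hat\Psi(\zeta)$. For the risk, it is the conditional mean of $\hat\Psi(\zeta)$, and the conditional variance is at most $C/n$ by Lemma 2(a). Chebyshev's inequality completes the proof. ∎

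## G Proof of Theorem 1

If $\Lambda$ is below a constant, the estimate $0$ suffices, since $|J|\le B+1$. We may therefore assume $\Omega\ge\Omega_0$. Since $\Lambda\le\sqrt2\log n$, we may also assume that $n$ is large.

### G.1 Mapping the Disc into the Parabola

For $|w|\le1$, write $1-(1-e^{-L})w=\varrho e^{\mathrm i\vartheta}$, where $e^{-L}\le\varrho\le2$ and $|\vartheta|<\pi/2$. The inequality $|1-\varrho e^{\mathrm i\vartheta}|\le1-e^{-L}$ gives

$$2\varrho(1-\cos\vartheta)\le(1-e^{-L})^2-(1-\varrho)^2\le2(\varrho-e^{-L}).$$

Therefore $\vartheta^2/3\le1-\cos\vartheta\le1-e^{-L}/\varrho\le L+\log\varrho$. For $\zeta=\varphi(w)$, this yields

$$(\mathrm{Im}\,\zeta)^2\le\frac{3(1+\tau)}L(1+\tau-\mathrm{Re}\,\zeta)\le\kappa^2(1+\tau-\mathrm{Re}\,\zeta).$$

Also $\mathrm{Re}\,\zeta\ge-2\log2/L\ge-\kappa$. Hence $\varphi$ maps the closed unit disc into $\mathcal D$.

Moreover, $|\varphi(w)|\le|w|$ for $|w|\le1/2$. On $[0,1]$ we have $0<\varphi'\le e^L$, and $\varphi(1)=1+\tau$. Consequently,

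$$w_0\le1/2<w_*\le1-\tau e^{-L}.$$

### G.2 Interpolation Error

By Lemma 3 and Cauchy's estimate, $\Psi(\varphi(w))=\sum_{j\ge0}\psi_jw^j$ with $|\psi_j|\le C$. For $0\le j<N$,

$$\frac1N\sum_{l=0}^{N-1}w_l^{-j}\,\Psi(\varphi(w_l))=\sum_{q\ge0}\psi_{j+qN}\,w_0^{qN}.$$

Suppose $\hat\Psi$ is replaced by $\Psi$ in (4). The resulting series agrees with $\Psi(1)=\sum_j\psi_jw_*^j$ in its first $N$ terms. Since $w_0\le w_*$, the difference is at most

$$C\sum_{j\ge N}w_*^j\le\frac{Ce^L}\tau\,e^{-2\Omega}\le Ce^{-\Omega}.$$

The last step uses $1/\tau\le(\Omega+1)/\kappa$.

### G.3 Final Result

We have $r^2\Lambda\ge1/2$. This is clear for $s\ge1$, and for $s<1$ it follows from $r^2\Lambda\ge\frac12\sqrt{s\log n}$. Hence $\rho\le3r^2\Lambda$ whenever $c_2\le1$. Also, $r^2\log(2+s)\le2\log(1+s)$. It follows that

$$N\log(1/w_0)\le C\Omega\rho\log(2+s)\le Cc_2\Lambda^2\log(1+s)=Cc_2\log n.$$

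Here $C$ does not depend on $c_2$. Choose $c_2\le1$ so that the right side is at most $(\log n)/8$. Then $w_0^{-N}\le n^{1/8}$ and $N=\mathcal O(\log n)$.

With probability at least $7/8-CNn^{-1/4}\log^3n\ge3/4$, the event of Lemma 1(b) holds and all $N$ runs have error at most $n^{-1/4}$, by Lemma 5. These errors change (4) by at most

$$n^{-1/4}\sum_{j<N}w_0^{-j}\le n^{-1/4}w_0^{-N}\le n^{-1/8}.$$

Combining this with Section G.2 and Lemma 3, we obtain $|\hat J-J|\le Ce^{-c_2\Lambda}+n^{-1/8}\le Ce^{-c\Lambda}$. ∎

## H Proof of Theorem 2

The assumptions are rotation invariant, so we take $v$ to be the first coordinate vector. Let $Z\sim\mathcal N(0,1)$.

### H.1 Construction

Put $m=d-2$, $q=(1+m/(4n))^{-1/2}$ and $\varrho=\sqrt{1-q^2}$. Note that $mq^2=4n\varrho^2$. Let $k$ be the smallest positive multiple of $4$ with $q^k\le1/n$. For large $n$ we have $m\ge d/2$, so concavity gives $\log(1+m/(4n))\ge\frac18\log(1+s)$. Hence $k\le16\Lambda^2+4$.

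With $\mathrm{He}_k$ the probabilists' Hermite polynomial, define

$$g(t)=\mathrm{He}_k(\sqrt2\,t)\,e^{-t^2/2}/\sqrt{k!}.$$

The inequality $|\mathrm{He}_k(t)|\le\sqrt{k!}\,e^{t^2/4}$ [16] gives $|g|\le1$. By Hermite orthogonality, $g(Z)$ is orthogonal to every polynomial in $Z$ of degree less than $k$. The identity $\mathbf E[e^{\mathrm i\lambda Z}\mathrm{He}_k(Z)]=(\mathrm i\lambda)^ke^{-\lambda^2/2}$ gives

$$\hat g(\omega)\triangleq\mathbf E[g(Z)\cos\omega Z]=\frac{(\omega^2/2)^{k/2}e^{-\omega^2/4}}{\sqrt{2\,k!}}\ge0.$$

Draw $\xi$ uniformly from $\{\pm1\}^m$, and form the unit vector $u=(q,\varrho\xi/\sqrt m)\in\mathbb R^{d-1}$. For $\alpha\in\{0,\varrho/6\}$, let $P_{u,\alpha}$ be the equal mixture of three laws for $z$:

1. $z=\pm(1,X)$, with $X\sim\mathcal N(u,I)$ and an independent uniform sign.
2. $z=(0,X)$, with $X\sim\mathcal N(u,I)$.
3. $z=(0,X)$, where $X$ has density $1+\alpha g(u^{\mathrm T}X)$ relative to $\mathcal N(0,I)$.

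The observation is $(x,y)=(yz,y)$, with $y$ an independent uniform sign.

Each component satisfies Assumption 1 with $G=3$. For a unit vector $(t_0,t)\in\mathbb R\times\mathbb R^{d-1}$, the first component has second moment $(t_0+t^{\mathrm T}u)^2+\|t\|^2\ge1/3$. Thus Assumption 2 holds with $\mu=1/9$.

### H.2 Separation of the Targets

Consider $\theta=(-b,bu)$. The first coordinate of $\nabla R(\theta)$ is $\frac16\mathbf E[\ell'(bZ)-\ell'(-bZ)]=0$. Its components orthogonal to $u$ also vanish, because the corresponding part of $X$ is independent and centered. Hence $\theta^*=(-b_\alpha,b_\alpha u)$, where $b_\alpha$ minimizes

$$f_\alpha(b)\triangleq R(-b,bu)=\tfrac13\big[2\,\mathbf E\ell(bZ)+\mathbf E\ell(b+bZ)+\alpha\Delta(b)\big],\qquad\Delta(b)\triangleq\mathbf E[\ell(bZ)g(Z)].$$

In particular, neither target depends on $u$.

The first component alone gives $f_\alpha(b)\ge|b|/(3\sqrt{2\pi})$, while $f_\alpha(0)=\log2$. So the minimizer exists and $\|\theta^*\|\le8$, which verifies Assumption 3. Since $f_0'(0)=-1/6$, the number $b_0$ is a positive absolute constant. Also, $0<f_\alpha''\le1$.

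By the integral representation of $\ell$ following (1), for $b>0$,

$$-\Delta(b)=\int_0^\infty\frac{\hat g(\omega)}{\omega\sinh(\pi\omega/b)}\,d\omega,\qquad-\Delta'(b)=\frac\pi{b^2}\int_0^\infty\hat g(\omega)\frac{\cosh(\pi\omega/b)}{\sinh^2(\pi\omega/b)}\,d\omega.$$

Both integrands are nonnegative. On $[\sqrt{2k},\sqrt{2k}+1]$, the bound $k!\le ek^{k+1}e^{-k}$ gives $\hat g\ge e^{-C\sqrt k}$. Restricting to this interval shows that $-\Delta(b_0)$ and $-\Delta'(b_0)$ are both at least $e^{-C\sqrt k}$. For $\alpha=\varrho/6$, therefore,

$$|b_\alpha-b_0|\ge|f_\alpha'(b_0)|\ge\frac\alpha3e^{-C\sqrt k},\qquad\min f_0-\min f_\alpha\ge f_0(b_0)-f_\alpha(b_0)\ge\frac\alpha3e^{-C\sqrt k}.$$

Finally, $\alpha\ge c\min\{1,\sqrt s\}\ge ce^{-\Lambda}$, because $\Lambda\ge1/\sqrt s$. Both targets are thus separated by at least $ce^{-C\Lambda}$.

### H.3 Indistinguishability

Give the learner $n$ draws $\mathbf Y$ from $\mathcal N(u,I)$ and $n$ draws $X_1,\dots,X_n$ from the third component. These suffice to simulate $n$ observations from $P_{u,\alpha}$.

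When $\alpha=0$, the $X_j$ are independent of $(u,\mathbf Y)$. Take $\alpha=\varrho/6$ from now on. The likelihood ratio between the two mixtures over $u$ is the average of $\prod_j(1+\alpha g(u^{\mathrm T}X_j))$ under the posterior of $u$ given $\mathbf Y$.

Let $u,u'$ be conditionally independent draws from this posterior. The Hermite expansion of $g$ starts at degree at least $k$, and $\mathbf Eg(Z)^2\le1$. So for standard Gaussian $X$,

$$\big|\mathbf E_X[g(u^{\mathrm T}X)\,g(u'^{\mathrm T}X)]\big|\le|u^{\mathrm T}u'|^k.$$

The chi-square divergence between the mixtures therefore obeys

$$1+\chi^2\le\mathbf E\exp\big(n\alpha^2|u^{\mathrm T}u'|^k\big).$$

Write $u^{\mathrm T}u'=q^2+\varrho^2S$, where $S=\frac1m\sum_j\xi_j\xi_j'$. The products $\xi_j\xi_j'$ are i.i.d. signs with mean $\mathbf E(\mathbf E[\xi_j\mid\mathbf Y])^2$. With $\lambda=n\varrho^2/m=q^2/4$, this mean satisfies

$$0\le\mathbf E\tanh^2(\lambda+\sqrt\lambda Z)\le\lambda+\lambda^2\le q/3.$$

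Hoeffding's inequality gives $\Pr(|S|>q/2)\le2e^{-mq^2/72}=2e^{-n\varrho^2/18}$. If $|S|\le q/2$, then $|u^{\mathrm T}u'|\le q^2+(1-q^2)q/2\le q$. Since $nq^k\le1$ and $\alpha^2=\varrho^2/36$,

$$\chi^2\le e^{1/36}-1+2e^{-n\varrho^2/36}.$$

As $n\varrho^2\ge cn/\log n$, this is at most $1/9$ for large $n$. The total variation distance between the mixtures is then at most $1/6$.

An estimator whose error is below half the separation with probability at least $3/4$ would force this distance to be at least $1/2$. Hence $\epsilon^*(n,d)\ge ce^{-C\Lambda}$. ∎
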